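# Sparse Principal Component Analysis with Arbitrarily Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many $p$-dimensional samples are needed to estimate the span of the leading $k$ principal components, in largest principal angle, when each component has at most $s$ non-zero attributes. For one component, or for components with a common support, the minimax squared error is of order $s\log p/n$. We show that when the supports may differ and $k$ is unrestricted, it is
$$2^{\Theta(s)}\log p/n .$$
On one side, $2^{O(s)}\log p/\epsilon^2$ samples give accuracy $\epsilon$ for every $k$. This holds for elliptical data with a single eigengap and no assumption on moments or condition number. Under the spike model it is attained in one pass, with memory $O(pk+ks^2)$ and no initial solution. On the other side, every estimator needs $2^{\Omega(s)}\log p/\epsilon^2$ samples for small $\epsilon$, and $2^{\Omega(\sqrt s)}\log p$ samples even for constant $\epsilon$. The lower bounds rest on new constructions of sparse orthonormal bases.

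## 1. Introduction

Principal component analysis (PCA) is inconsistent when the dimension $p$ is comparable to or larger than the sample size $n$ (Johnstone & Lu, 2009). Sparse PCA restores consistency by assuming that the leading principal components (PCs) have few non-zero attributes. Its central guarantee is that about $s\log p$ samples determine an $s$-sparse PC (Vu & Lei, 2012).

Applications usually need several PCs. When they share one support of size $s$, the guarantee survives: for spiked covariance matrices, the minimax rate in spectral norm does not depend on their number $k$ (Cai et al., 2015). Often, however, each PC involves its own few attributes. Vu & Lei (2013) called this *column sparsity* and studied it under the Frobenius loss. Their conjectured rate amounts to $s\log p/n$ for the *average* squared principal angle.

For the *largest* principal angle, and for the closely related spectral loss on the covariance matrix, the available bounds grow with $k$. Merging the supports and applying Cai et al. (2015) gives $ks\log p/n$. For sparse factor models, Pati et al. (2014) obtained $k^3s\log p\log n/n$, proved a lower bound for bounded $k$, and left growing $k$ open. In the streaming setting, Yang & Xu (2015) aimed at memory $O(pk)$ and sample complexity $\Theta(s\log p)$, and handled differing supports by deflation. Their guarantee for that case needs a good initial solution for each PC and gaps $\lambda_i>2\lambda_{i+1}$, and its block size contains a factor of at least $(k!)^2$. Kumar et al. (2026) showed that deflation can destroy sparsity altogether.

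These results leave a basic question unanswered. Does the sparsity of the individual PCs control the sample complexity, however many PCs there are, and if so, at what rate?

In this paper we show that it does, and that the rate is exponential in $s$. The upper bounds hold because orthogonality limits how many sparse vectors can share an attribute. The lower bounds hold because very sparse orthonormal vectors can jointly hide a dense direction that none of them resembles. In particular, no estimator has a guarantee of the form $\mathrm{poly}(s,\log p)$ for all $k$, and PCs with $O(\log^2p)$ non-zero attributes can require $\sqrt p$ samples.

**Notation.** We write $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms, $X_{(i)}$ for the $i$-th row, and $[p]=\{1,\dots,p\}$. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of $S$. The vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere. The letters $c,C$ denote positive universal constants.

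## 2. Problem Setup

Let $\Sigma$ be a positive definite $p\times p$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. For $k<p$ and $\theta>0$, we write $\Sigma\in\mathcal C(k,s,\theta)$ if

- $\lambda_k\ge(1+\theta)\lambda_{k+1}$, and
- there are orthonormal eigenvectors $u_1,\dots,u_k$ for $\lambda_1,\dots,\lambda_k$, each with at most $s$ non-zero entries.

Let $U=[u_1,\dots,u_k]$. The goal is to estimate $V=\mathrm{span}(U)$ from independent samples $x_1,\dots,x_n$, given $k,s,\theta$. The effective noise level is $\omega=(1+\theta)/\theta^2$. We use the two models of Yang & Xu (2015).

**Spike model.** The samples follow $\mathcal N(0,\Sigma)$ with $\Sigma=AA^\top+\sigma^2I_p$, where $A$ has rank $k$.

**Elliptical model.** The samples are $x_t=\mu+\xi_t\Sigma^{1/2}z_t$, where $z_t$ is uniform on the unit sphere and $\xi_t$ is an independent scalar with an unknown continuous law. This includes all Gaussian distributions with covariance $\Sigma$.

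For subspaces of equal dimension with projections $\Pi,\Pi'$, let
$$\mathrm{dist}=\|(I-\Pi')\Pi\|_2=\|\Pi-\Pi'\|_2,\qquad \mathrm{dist}_F=\|(I-\Pi')\Pi\|_F=\|\Pi-\Pi'\|_F/\sqrt2 .$$
Both are metrics, and $\mathrm{dist}\le\mathrm{dist}_F$. Our loss is $\mathrm{dist}$, the sine of the largest principal angle.

Let $n^*(k,s,p,\theta,\epsilon)$ be the least $n$ for which some estimator has loss at most $\epsilon$, with probability at least $2/3$, under every elliptical law with $\Sigma\in\mathcal C(k,s,\theta)$.

## 3. Algorithm

We give one algorithm for each model. Neither uses deflation.

Algorithm 1 combines the variance screening of Johnstone & Lu (2009) with the entrywise thresholding of Bickel & Levina (2008). What is new is that its sample size need not grow with $k$. The constant $c_0$ is universal.

> **Algorithm 1** Streaming SPCA via Screening and Thresholding
>
> **Input:** Samples, $k$, $s$ and block size $B$.
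>
> 1) From the first block compute $d_i=\frac1B\sum_tx_{ti}^2$ for all $i$. Set $\tau=c_0\max_id_i\sqrt{\log p/B}$.
> 2) If $p>ks$, let $H$ index the $ks$ largest $d_i$ and set $\hat\sigma^2=\min_id_i$. Otherwise set $H=[p]$ and $\hat\sigma^2=0$.
> 3) Split $H$ into $s$ groups of size at most $k$. For each group, use a fresh block to accumulate the corresponding columns of $\frac1B\sum_tx_tx_t^\top-\hat\sigma^2I$. Store only the entries of magnitude above $2\tau$.
> 4) Return the leading $k$-dimensional left singular subspace of the stored $p\times|H|$ matrix $\hat M$.

Each sample costs $O(pk)$ operations. Step 4 can be run to any precision by orthogonal iteration in $O(pk)$ additional words.

Algorithm 2 is a minimum distance estimator in the sense of Yatracos (1985). It establishes the sample complexity in full generality, and we do not claim that it is efficient. Define
$$q_\Sigma(v,w)=\mathbb P\big(|v^\top g|>|w^\top g|\big),\qquad g\sim\mathcal N(0,\Sigma).$$

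> **Algorithm 2** Sparse ECA via Pairwise Comparisons
>
> **Input:** Samples, $k$, $s$ and $\theta$. Set $\bar s=s^22^{s-1}$.
>
> 1) Form $y_t=x_{2t-1}-x_{2t}$. Let $\hat q(v,w)$ be the fraction of indices $t$ with $|v^\top y_t|>|w^\top y_t|$.
> 2) Choose $\Sigma'\in\mathcal C(k,s,\theta)$ that minimizes, to within $n^{-1/2}$, the supremum of $|\hat q(v,w)-q_{\Sigma'}(v,w)|$ over $\bar s$-sparse $v,w$.
> 3) Return the leading $k$-dimensional eigenspace of $\Sigma'$.

## 4. Performance Guarantees

### 4.1. Upper Bounds

Let $\Sigma\in\mathcal C(k,s,\theta)$ and $0<\epsilon<1$, and denote the output by $\hat V$.

**Theorem 1.** *Under the spike model, let $\kappa=\lambda_1/(\lambda_k-\lambda_{k+1})$. If*
$$B\ge C\kappa^2s^24^s\log p/\epsilon^2,$$
*then with probability at least $1-p^{-10}$, Algorithm 1 uses $(s+1)B$ samples and $O(pk+ks^2)$ words, and $\mathrm{dist}(\hat V,V)\le\epsilon$.*

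**Theorem 2.** *Under the elliptical model, if $n\ge Cs^22^s\log p$, then with probability at least $1-p^{-10}$, Algorithm 2 satisfies*
$$\mathrm{dist}(\hat V,V)^2\le Cs^38^s\,\omega\log p/n .$$

**Remark 1.** Neither sample size depends on $k$, and neither requires gaps among $\lambda_1,\dots,\lambda_k$. Theorem 2 also allows any ratio $\lambda_1/\lambda_k$ and dense trailing eigenvectors.

### 4.2. Lower Bounds

Our main result is that the exponential factors cannot be avoided.

**Theorem 3.** *Let $N=2^L$ for an integer $L\ge1$, and let $k\ge\max\{C,6N^2\}$ and $p\ge2k$. Suppose that either*

*(a) $s\ge13L+9$ and $\epsilon\le1/(250N^2)$, or*

*(b) $s\ge(L+1)^2+2$ and $\epsilon\le1/13$.*

*Then*
$$n^*(k,s,p,\theta,\epsilon)\ge c\,N\,\omega\log k/\epsilon^2 .$$
*The bound already holds for the Gaussian laws $\mathcal N(0,I+\theta\Pi)$, where $\Pi$ is the projection onto $V$.*

**Corollary 1.** *Let $s\ge C$, $p\ge2^{s/6}$ and $\theta\le1$. For every $\epsilon\le2^{-s/6}$,*
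$$c\,2^{s/13}\,\frac{\omega\log p}{\epsilon^2}\ \le\ \max_k\,n^*(k,s,p,\theta,\epsilon)\ \le\ Cs^38^s\,\frac{\omega\log p}{\epsilon^2}.$$
*For every $\epsilon\le1/13$, the same inequalities hold with $2^{\sqrt s}$ in place of $2^{s/13}$.*

The corollary follows from Theorem 2 and from Theorem 3 with $k=\lfloor p/2\rfloor$. Take $L=\lfloor(s-9)/13\rfloor$ in (a) and $L=\lfloor\sqrt{s-2}\rfloor-1$ in (b).

**Remark 2.** The difficulty does not require $k$ to be comparable to $p$. Taking $N$ of order $\sqrt k$ shows that $k$ PCs with $O(\log^2k)$ non-zero attributes each need $\Omega(\sqrt k\log k)$ samples at constant accuracy and constant $\theta$.

**Remark 3.** Repeated eigenvalues are not the cause either. The proof uses finitely many distributions, and their divergences are continuous in the eigenvalues. So Theorem 3 persists if $\lambda_1,\dots,\lambda_k$ are required to be distinct.

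## 5. Sparse Orthonormal Bases

The theorems follow from three geometric facts. The first drives the upper bounds. Its proof is the classical counting argument of Hansel (1964). Cheon & Shader (2000) proved related bounds on the number of non-zero entries of an orthogonal matrix with a dense column.

**Proposition 1.** *In a family of orthonormal $s$-sparse vectors, at most $2^{s-1}$ are non-zero at any given coordinate.*

The other two drive the lower bounds. They show that spare coordinates make a hyperplane far sparser than its normal.

**Proposition 2.** *Let $w\in\mathbb R^d$ have $N\ge2$ non-zero entries, where $d\ge\binom N2+1$. Then $w^\perp$ has an orthonormal basis of $(\lceil\log_2N\rceil^2+2)$-sparse vectors.*

If a small tilt of a hyperplane only has to be reproduced to first order, the squared logarithm becomes a single one.

**Proposition 3.** *Let $N=2^L\ge2$. There are $d\le6N^2$ and a subspace $V_0\subseteq\mathbb R^d$ of dimension $N^2-N$ with the following property. In $\mathbb Re_0\oplus\mathbb R^N\oplus\mathbb R^d$, let $w=\mathbf 1/\sqrt N\in\mathbb R^N$, and for $\rho>0$ let*
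$$V_\rho=(\mathbb Re_0\oplus\mathbb R^N\oplus V_0)\cap(e_0-\rho w)^\perp .$$
*Then there are $N^2$ orthonormal $(13L+9)$-sparse vectors whose span $\tilde V_\rho$ satisfies*
$$\mathrm{dist}_F(\tilde V_\rho,V_\rho)\le\tfrac32N^2\rho^2 .$$

## 6. Proofs

### 6.1. Proof of Proposition 1

Consider the vectors that are non-zero at coordinate $i$, and flip their signs so that they are positive there. Any two are orthogonal, so they have strictly opposite signs at some other coordinate.

Assign independent uniform signs to the coordinates other than $i$. For each vector, consider the event that these signs match its own on the rest of its support. The events are disjoint, and each has probability at least $2^{-(s-1)}$. ∎

We use two consequences. Let $D=2^{s-1}$. For an orthonormal $s$-sparse family, let $\mathcal B(i)$ consist of $i$ and the supports of all members that are non-zero at $i$. Then
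$$|\mathcal B(i)|\le sD. \tag{1}$$
Moreover, if every column of a matrix $X$ has at most $a$ non-zero entries, then
$$\|X\|_2^2\le a\max_i\|X_{(i)}\|_2^2 . \tag{2}$$
Indeed, Cauchy–Schwarz gives $\|Xv\|_2^2\le\sum_i\|X_{(i)}\|_2^2\sum_{j:X_{ij}\ne0}v_j^2$.

### 6.2. Proof of Theorem 1

Let $\Delta=\lambda_k-\sigma^2$, so that $\Sigma-\sigma^2I=U\Lambda U^\top$ with $\Lambda$ diagonal and $\Lambda\succeq\Delta I$.

By Bernstein's inequality and a union bound, with probability at least $1-p^{-10}$ every empirical second moment computed by the algorithm is within $C\max_i\Sigma_{ii}\sqrt{\log p/B}$ of its mean. On this event, $\max_id_i$ is within a factor two of $\max_i\Sigma_{ii}\le\lambda_1$. For a suitable $c_0$, all these errors are therefore at most $\tau$, and
$$\tau\le C\lambda_1\sqrt{\log p/B}.$$

First let $p>ks$. The matrix $U$ has at most $ks$ non-zero rows, so some $\Sigma_{ii}$ equals $\sigma^2$. Hence $|\hat\sigma^2-\sigma^2|\le\tau$.

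If a non-zero row $i$ of $U$ is outside $H$, then some zero row is inside $H$. Comparing their empirical variances gives $\Delta\|U_{(i)}\|_2^2\le\Sigma_{ii}-\sigma^2\le2\tau$. By (2), the rows outside $H$ form a matrix of squared norm at most $2s\tau/\Delta\le3/4$. So the submatrix $U_H$ of rows in $H$ has least singular value at least $1/2$. Thus $M=U\Lambda U_H^\top$ has range $V$, and its $k$-th singular value is at least $\Delta/2$.

If $p\le ks$, put $M=\Sigma$ instead. In both cases $V$ is the leading left singular subspace of $M$, with a singular value gap of at least $\Delta/2$.

Before thresholding, each entry of the estimate is within $2\tau$ of the corresponding entry of $M$. Therefore $\hat M-M$ vanishes wherever $M$ does, and its entries are at most $4\tau$ in magnitude. The matrix $M$ has at most $ks^2+p$ non-zero entries, which gives the memory bound. By (1) it has at most $sD$ in each row and column, so $\|\hat M-M\|_2\le4sD\tau$. Wedin's theorem now gives
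$$\mathrm{dist}(\hat V,V)\le C\|\hat M-M\|_2/\Delta\le CsD\tau/\Delta\le\epsilon .\qquad∎$$

### 6.3. Proof of Theorem 2

**Step 1: uniform convergence.** The vector $\Sigma^{-1/2}y_t$ is rotation invariant and almost surely non-zero. So $y_t$ has the same direction law as $\mathcal N(0,\Sigma)$, and $\mathbb E\hat q=q_\Sigma$.

For a fixed set of $2\bar s$ coordinates containing both supports, the event $|v^\top y|>|w^\top y|$ is a fixed Boolean combination of four halfspaces. These events have VC dimension $O(\bar s)$. The union over at most $p^{2\bar s}$ coordinate sets has VC dimension $O(\bar s\log p)$.

For a class of VC dimension $d$, the frequencies in $n/2$ samples are uniformly within $C\sqrt{(d+u)/n}$ of their means, with probability at least $1-e^{-u}$ (Vershynin, 2018, Theorem 8.3.23, together with the bounded differences inequality). Since $\Sigma$ is feasible in Algorithm 2, with probability at least $1-p^{-10}$,
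$$|q_\Sigma(v,w)-q_{\Sigma'}(v,w)|\le\eta:=C\sqrt{\bar s\log p/n}$$
for all $\bar s$-sparse $v,w$. The assumption on $n$ ensures $\pi\eta\le1/5$.

**Step 2: sparse quadratic forms.** Write $\|v\|_\Sigma^2=v^\top\Sigma v$. Take $\bar s$-sparse $v\ne\pm w$ with $\|v\|_\Sigma=\|w\|_\Sigma=1$, and let $a=\|v\|_{\Sigma'}^2$ and $b=\|w\|_{\Sigma'}^2$. Sheppard's formula gives $q_\Sigma(v,w)=1/2$ and
$$q_{\Sigma'}(v,w)=\frac12+\frac1\pi\arcsin\frac{a-b}{\|v+w\|_{\Sigma'}\|v-w\|_{\Sigma'}} .$$
The denominator is at most $a+b$. So $|a-b|\le\pi\eta(a+b)$, and hence $a/b\le1+8\eta$.

Rescaling $\Sigma'$ changes neither its eigenspaces nor its membership in $\mathcal C(k,s,\theta)$. After rescaling, with $\zeta=8\eta\le1$,
$$|v^\top(\Sigma-\Sigma')v|\le\zeta\min\{\|v\|_\Sigma^2,\|v\|_{\Sigma'}^2\}\quad\text{for all $\bar s$-sparse }v. \tag{3}$$

**Step 3: one eigenvector.** Both (3) and the loss are symmetric in the two matrices, so we may assume $\lambda_k\ge\lambda'_k$. Let $\Pi'$ project onto the leading eigenspace of $\Sigma'$, and let $\mathcal B'(i)$ be the sets in (1) for its sparse eigenvectors. For $j\le k$ put
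$$r_j=(I-\Pi')u_j,\qquad \ell_j=\lambda_j/(1+\theta)\ge\lambda'_{k+1}.$$
Then $r_j^\top\Sigma u_j=\lambda_j\|r_j\|_2^2$, while $r_j^\top\Sigma'u_j=\|r_j\|_{\Sigma'}^2\le\ell_j\|r_j\|_2^2$.

Both $u_j$ and $r_j$ are supported on the union of the sets $\mathcal B'(i)$ over $i\in\mathrm{supp}(u_j)$, which has at most $s^2D=\bar s$ elements. On these coordinates, (3) also bounds the bilinear form. Therefore
$$(\lambda_j-\ell_j)\|r_j\|_2^2\le r_j^\top(\Sigma-\Sigma')u_j\le\zeta\|r_j\|_\Sigma\|u_j\|_\Sigma\le\zeta\sqrt{2\ell_j\lambda_j}\,\|r_j\|_2 .$$
This gives $\|r_j\|_2^2\le2\zeta^2\omega$.

**Step 4: all eigenvectors.** The vector $r_j$ can be non-zero at $i$ only if $\mathrm{supp}(u_j)$ meets $\mathcal B'(i)$. By Proposition 1 and (1), this holds for at most $sD^2$ indices $j$. Applying (2) to $[r_1,\dots,r_k]^\top$ yields
$$\|(I-\Pi')U\|_2^2\le2sD^2\zeta^2\omega\le Cs^38^s\omega\log p/n .\qquad∎$$

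### 6.4. Haar Bases

Both constructions use the unbalanced Haar bases of Girardi & Sweldens (1997). Let $w$ have no zero entry. Take a binary tree whose leaves are the coordinates, and identify each node with its set of leaves. For a node $S$ with children $S',S''$, let $\psi_S$ be a unit vector along
$$w_{S'}/\|w_{S'}\|_2^2-w_{S''}/\|w_{S''}\|_2^2 .$$
This vector is orthogonal to $w_S$, and the vector of any ancestor is a multiple of $w_S$ on $S$. By counting dimensions, the vectors at nodes contained in $S$ form an orthonormal basis of the vectors supported on $S$ and orthogonal to $w_S$. In a tree of depth $h$, each coordinate lies in the support of at most $h$ of these vectors.

**Lemma 1.** *Let $\mathcal S$ be a set of nodes of height at most $h$ in a binary tree with $m$ leaves, and let $c_S\ge0$. There is a matrix $Z$ with fewer than $m$ rows and $h$-sparse columns such that*
$$\sum_{S\in\mathcal S}c_S\mathbf 1_S\mathbf 1_S^\top+Z^\top Z=\sum_{S\in\mathcal S}c_S|S|\,\mathrm{diag}(\mathbf 1_S).$$

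*Proof.* Take $w=\mathbf 1$. Then $\mathrm{diag}(\mathbf 1_S)-\mathbf 1_S\mathbf 1_S^\top/|S|=\sum_{R\subseteq S}\psi_R\psi_R^\top$, where $R$ ranges over internal nodes. Give $Z$ the rows $(\sum_{S\in\mathcal S:S\supseteq R}c_S|S|)^{1/2}\psi_R^\top$. Only nodes of height at most $h$ contribute, and each leaf lies in at most $h$ such internal nodes. ∎

### 6.5. Proof of Proposition 2

Normalize $w$ and index its support by $[N]$. Use a tree of depth $h=\lceil\log_2N\rceil$, and let $f_a\in\mathbb R^{N-1}$ list the $a$-th entries of its Haar vectors. Each $f_a$ is $h$-sparse, and
$$f_a^\top f_c=\delta_{ac}-w_aw_c .$$
Let $f_a\wedge f_b$ have entries $f_{ai}f_{bj}-f_{aj}f_{bi}$ for $i<j$. It is $h^2$-sparse. For $a<b$ define
$$u_{ab}=(w_be_a-w_ae_b,\ f_a\wedge f_b)\in\mathbb R^N\oplus\mathbb R^{\binom{N-1}2}.$$
By the Cauchy–Binet formula,
$$\begin{aligned}\langle f_a\wedge f_b,f_c\wedge f_d\rangle&=(\delta_{ac}-w_aw_c)(\delta_{bd}-w_bw_d)-(\delta_{ad}-w_aw_d)(\delta_{bc}-w_bw_c)\\&=\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc}-\langle w_be_a-w_ae_b,\ w_de_c-w_ce_d\rangle .\end{aligned}$$
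So the $u_{ab}$ are orthonormal. They are orthogonal to $w$, and there are $\binom N2$ of them in a space of dimension $\binom N2+1$. Adding the standard basis vectors of the unused coordinates gives a basis of $w^\perp$. ∎

### 6.6. Proof of Proposition 3

We start from a matrix $U_0$ with sparse orthonormal columns and append a small constant row, which produces the tilt. That row adds a constant to every entry of the Gram matrix. The task is to cancel this dense error exactly, with only $O(L)$ further entries per column.

Columns are indexed by $(a,b)\in[N]^2$, so rows are vectors in $\mathbb R^N\otimes\mathbb R^N$.

**Step 1: four bases of $\mathbf 1^\perp$.** Arrange $[N]$ as a heap, in which the parent of $v\ge2$ is $\lfloor v/2\rfloor$. Let $\mathcal P(a)$ be the path from $a$ to $1$, endpoints included, so $|\mathcal P(a)|\le L+1$. Put $g_1=e_1-\mathbf 1/N$ and $g_v=e_v-e_{\lfloor v/2\rfloor}$ for $v\ge2$. Then
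$$\sum_{v\in\mathcal P(a)}g_v=e_a-\mathbf 1/N . \tag{4}$$

The heap is a tree of maximum degree at most three, so its edges split into three matchings. For each matching, take a binary tree of depth at most $L+1$ with leaves $[N]$ in which matched pairs are siblings. Take a fourth tree of depth at most $L+1$ whose root separates $1$ from the other leaves.

These trees give four Haar bases of $\mathbf 1^\perp$. With a suitable choice of signs, each $g_v/\|g_v\|_2$ occurs in the basis built for it. Call that occurrence *marked*. Within one basis, the marked vectors have disjoint supports.

**Step 2: the matrix $U_0$.** Let $o_1=\mathbf 1/\sqrt N$, and let $o_2,\dots,o_N$ be the Haar basis of $\mathbf 1^\perp$ for a balanced tree. The rows of $U_0$ are

- the $N$ *main rows* $e_a\otimes\mathbf 1/\sqrt N$;
- for each unmarked $\psi$ in each of the four bases, the $N$ rows $\frac12e_a\otimes\psi$;
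- for each marked $\psi$, the $N$ rows $\frac12o_a\otimes\psi$.

The outer products of these rows sum to
$$I\otimes\mathbf 1\mathbf 1^\top/N+I\otimes(I-\mathbf 1\mathbf 1^\top/N)=I,$$
so $U_0^\top U_0=I$. The main rows are orthonormal and orthogonal to all other rows. Hence $\mathrm{span}(U_0)=\mathbb R^N\oplus V_0$, where $\mathbb R^N$ corresponds to the main rows and $\dim V_0=N^2-N$.

In each basis, $b$ lies in at most $L+1$ supports, and at most one of these is marked. An unmarked vector contributes one entry to column $(a,b)$, and a marked one contributes at most $L+1$. So the columns of $U_0$ have at most $1+4(2L+1)=8L+5$ non-zero entries.

**Step 3: cancelling a constant matrix.** For each $v$, some row $i(v)$ of $U_0$ equals $(\mathbf 1\otimes g_v)/\gamma_v$, where $\gamma_v=2\sqrt N\|g_v\|_2$ and so $\gamma_v^2\le8N$.

Define $Y$, of the same shape as $U_0$, as follows. Its column $(a,b)$ has the entry $\gamma_v$ in row $i(v)$ for each $v\in\mathcal P(a)$, the entry $-\sqrt N$ in main row $b$, and zeros elsewhere. The columns of $Y$ are $(L+2)$-sparse.

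By (4), column $(a,b)$ of $U_0^\top Y$ equals $\mathbf 1\otimes(e_a-\mathbf 1/N)-e_b\otimes\mathbf 1$. Its entry at $(a',b')$ is
$$\delta_{ab'}-\delta_{a'b}-1/N .$$
The first two terms form an antisymmetric matrix. With the unit vector $x=(\mathbf 1\otimes\mathbf 1)/N$, we obtain
$$U_0^\top Y+Y^\top U_0=-2N\,xx^\top . \tag{5}$$

**Step 4: cancelling the remainder.** Let $R_b=[N]\times\{b\}$ and $S_v=\{(a,b):v\in\mathcal P(a)\}$. Then
$$Y^\top Y=N\sum_b\mathbf 1_{R_b}\mathbf 1_{R_b}^\top+\sum_v\gamma_v^2\mathbf 1_{S_v}\mathbf 1_{S_v}^\top .$$
The sets $R_b$ are nodes of height $L$ in a binary tree with leaves $[N]^2$.

The sets $S_v$ are nodes of a second binary tree, of depth at most $3L+1$. To build it, split $S_v$ into $\{v\}\times[N]$ and $S_{2v}\cup S_{2v+1}$, split the latter into its two parts, and give $\{v\}\times[N]$ a balanced subtree. Empty parts are skipped.

Apply Lemma 1 to both trees and stack the results. This gives a matrix $Z$ with fewer than $2N^2$ rows and $(4L+1)$-sparse columns, such that
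$$\Gamma=Y^\top Y+Z^\top Z$$
is diagonal. Its entries are at most $N^2+8N^3(L+1)\le9N^4$.

**Step 5: assembly.** Let $\beta=\rho^2/(2N)$, and define
$$U_1=\begin{pmatrix}\rho x^\top\\U_0\\0\end{pmatrix},\qquad E=\beta\begin{pmatrix}0\\Y\\Z\end{pmatrix},\qquad\tilde U=U_1+E .$$
The first row corresponds to $e_0$. Apart from it and the main rows, there are $d\le6N^2$ rows. By (5),
$$\tilde U^\top\tilde U=\rho^2xx^\top+I-2N\beta\,xx^\top+\beta^2\Gamma=I+\beta^2\Gamma .$$
This matrix is diagonal. So $\tilde U(I+\beta^2\Gamma)^{-1/2}$ has orthonormal columns, each with at most
$$1+(8L+5)+(L+2)+(4L+1)=13L+9$$
non-zero entries. Let $\tilde V_\rho$ be their span.

Since $U_0x=w$, we have $U_1^\top(e_0-\rho w)=0$. Counting dimensions gives $\mathrm{span}(U_1)=V_\rho$. Therefore
$$\mathrm{dist}_F(\tilde V_\rho,V_\rho)\le\|E\|_F=\beta\sqrt{\mathrm{tr}\,\Gamma}\le3\beta N^3=\tfrac32N^2\rho^2 .\qquad∎$$

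### 6.7. Proof of Theorem 3

Let $\rho=13\epsilon\le1$. Reserve a coordinate $0$ and a pool of $m$ other coordinates. For each $N$-subset $T$ of the pool, put
$$\nu_T=e_0-\rho\,\mathbf 1_T/\sqrt N .$$
We construct a fixed $(k+1)$-dimensional space $W$ containing every $\nu_T$, and $k$-dimensional subspaces $V_T$ with orthonormal $s$-sparse bases, such that
$$\mathrm{dist}_F(V_T,\,W\cap\nu_T^\perp)\le\rho/12 . \tag{6}$$

*Case (a).* Take $m=k-N^2+N$ and $W=\mathbb Re_0\oplus\mathbb R^m\oplus V_0$. This uses at most $1+m+6N^2\le2k\le p$ coordinates. Place the construction of Proposition 3 so that its block $\mathbb R^N$ occupies $T$, and add the vectors $e_i$ for the other pool coordinates. Then (6) holds because $\frac32N^2\rho\le1/12$.

*Case (b).* Take $m=k$, $W=\mathbb Re_0\oplus\mathbb R^m$ and $V_T=W\cap\nu_T^\perp$. The normal has $N+1$ non-zero entries, so Proposition 2 gives a basis of $((L+1)^2+2)$-sparse vectors.

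In both cases $m\ge4N$ and $m/N\ge\sqrt k$. By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there is a family $\mathcal T$ of $N$-subsets with pairwise symmetric differences of size at least $N/2$ and
$$\log|\mathcal T|\ge0.233\,N\log(m/N)\ge0.1\,N\log k .$$

For distinct $T,T'\in\mathcal T$, the angle $\phi$ between $\nu_T$ and $\nu_{T'}$ is acute and satisfies
$$1-\cos\phi=\frac{\rho^2}{1+\rho^2}\Big(1-\frac{|T\cap T'|}N\Big)\in[\rho^2/8,\ \rho^2].$$
Thus $\rho/3\le\sin\phi\le3\rho/2$. The two hyperplanes of $W$ are at distance $\sin\phi$ in both metrics. By (6),
$$\mathrm{dist}(V_T,V_{T'})\ge\rho/6>2\epsilon,\qquad\mathrm{dist}_F(V_T,V_{T'})\le2\rho .$$

Let $\Pi_T$ project onto $V_T$, and let $\Sigma_T=I+\theta\Pi_T\in\mathcal C(k,s,\theta)$. These matrices have equal determinants, and $\Sigma_T^{-1}=I-\frac\theta{1+\theta}\Pi_T$. The Kullback–Leibler divergence between the laws of $n$ samples is therefore
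$$\frac n2\,\mathrm{tr}(\Sigma_{T'}^{-1}\Sigma_T-I)=\frac{n\,\mathrm{dist}_F(V_T,V_{T'})^2}{2\omega}\le\frac{2n\rho^2}\omega .$$

An estimate with loss at most $\epsilon$ identifies $T$. If this happens with probability at least $2/3$ for every $T$, Fano's inequality gives
$$\tfrac23\log|\mathcal T|\le2n\rho^2/\omega+\log2 .$$
For $k\ge C$ this implies $n\ge cN\omega\log k/\epsilon^2$. ∎

**Remark 4.** Exact zeros are essential for a bound that is uniform in $k$. In case (b), use the tree that first separates $0$ from $T$ and is balanced on $T$. The non-zero entries of each $f_a$ are then bounded in turn by $1,2^{-1/2},2^{-1},\dots$. For $0<q\le1$, every basis vector consequently satisfies
$$\sum_i|u_i|^q\le2+(1-2^{-q/2})^{-2}.$$
So the $\ell_q$ column sparse classes of Vu & Lei (2013) require $\Omega(\omega\sqrt k\log k/\epsilon^2)$ samples, even at a radius that depends only on $q$.

## 7. Conclusion

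Sparsity of the individual PCs bounds the sample complexity of PCA for any number of components, under both the spike model and the elliptical model. The worst-case minimax rate in largest principal angle is $2^{\Theta(s)}\log p/n$, and under the spike model a one-pass algorithm attains it up to the constant in the exponent and the dependence on the eigenvalues.

Three questions remain open. The constant in the exponent lies between $1/13$ and $3$. At constant accuracy our bounds are $2^{\Omega(\sqrt s)}\log p$ and $2^{O(s)}\log p$, which do not match. Finally, we do not know an efficient algorithm with the full generality of Theorem 2.
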